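# Sum, Merge, Eliminate: Classifying Team-Consistent Extensions of Semivalues to Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A value for individual players can be extended to groups by adding the members' values, by merging the members, or by eliminating them one at a time. We ask what other methods exist. The three share a property that we call *Team Consistency*: when all players are teams of the same kind, a set of teams receives the same assessment whether it is treated as a group of individuals or as a group of teams.

We study this property for rules that extend consistent semivalues to group semivalues. Among *finite* rules, which take a fixed linear combination of values in games where only the group has been modified, exactly six are team-consistent. We then replace finiteness by monotonicity and linearity in the extended value. On absolutely continuous semivalues, including the Shapley value, the team-consistent rules are the sum and two one-parameter families. One family starts at the Union Shapley value and has the Merge Shapley value as its midpoint. With a continuity axiom, the classification covers all consistent semivalues.

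## 1 Introduction

Groups often have to be assessed in systems where a method for assessing individuals has already been chosen. Examples include blocs of voters, sets of features, and batches of training data. Kępczyński and Skibski [9] compared three ways of doing this in coalitional games: summing, merging, and sequential elimination. Each turns every consistent semivalue into a *group semivalue*. Applied to the Shapley value, the last one gives their *Union Shapley value*.

A semivalue has an infinite-dimensional family of extensions to a group semivalue. Are these three methods just convenient examples, or do they belong to a short list that can be written down in full?

We answer this by looking at groups of groups. Individuals form teams, and teams form larger units. Once a method has assessed single teams, the teams can be regarded as players and the method can be applied again. The outcome should agree with a direct assessment of the individuals involved.

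**Example 1.** A project creates one unit of profit and needs two departments. Each department consists of two people, both necessary. We assess all four people together, starting from the Shapley value.

Sequential elimination gives $1/4$. To proceed in two steps, note that in a project needing $t$ such departments it assigns $1/(2t)$ to one department. Eliminating the two departments under this assessment gives $1/4+0$, so the answers agree.

Now take the average of summing and merging. Applied directly, it gives $1$. To one department out of $t$ it assigns $\frac12\big(\frac1t+\frac1{2t-1}\big)$, which is $1$ for $t=1$ and $5/12$ for $t=2$. In the second step, summing gives $5/6$ and merging gives $1$. Their average is $11/12$, so the answer depends on the level at which the organization is described. ⌟

We call agreement of the two computations *Team Consistency*. Our first result is that exactly six finite rules satisfy it (Theorem 2). Three are the known ones. The fourth commits the members to cooperation one at a time. The last two assess each member after all other members have been removed, or after all have been committed. The Shapley value and teams of at most three people suffice to exclude every other finite rule.

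Our second result assumes no formula. It covers all team-consistent rules that are non-negative on monotone games and respect mixtures of values (Theorem 5). On absolutely continuous semivalues, such a rule is the sum, a *loss–gain rule*, or a degenerate *cutoff rule*. A loss–gain rule weighs the loss from a group's absence against the gain from its guaranteed presence. Sequential elimination counts only the loss, and merging counts both equally. Table 1 gives an overview.

**Related work.** The closest work is [9], from which we take the three extensions and the class of group semivalues. Merging was axiomatized by Marichal et al. [12] and Flores et al. [5], and the sum of Shapley values by Lee et al. [11]. Kucharczuk and Skibski [10] characterized sequential elimination for network centralities. These works impose axioms on a single group value or centrality. Our axiom concerns the map from values to group values, and treats the three methods together.

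Composition axioms for individual players characterize the Banzhaf index [15, 3, 6]. Laplace Mermoud and Roca i Lucio [8] give an operadic treatment of composition and discuss Shapley's question of how solutions behave under aggregation. Team Consistency follows this tradition, but allows the individual value to change between levels.

Our proofs lead to a chain rule for an unknown operator. Artstein-Avidan et al. [1] solved that equation on $C^1(\mathbb R)$, where the non-degenerate solutions are local. Here only countably many inner maps are allowed, and non-local solutions appear. For monomials, the equation is Nathanson's equation for quantum integers [13]. The loss and gain of a group are versions of the coalitional influences of Ben-Or and Linial [2], whose tribes construction we also use.

| Rule | Finite | Continuity | Value of $\{1,2\}$ in $u_{\{1,2\}}$ |
|---|:-:|:-:|:-:|
| sum | ✓ | ✓ | $1$ |
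| sequential elimination ($\theta=1$) | ✓ | ✓ | $1/2$ |
| merge ($\theta=1/2$) | ✓ | ✓ | $1$ |
| sequential commitment ($\theta=0$) | ✓ | ✓ | $3/2$ |
| other loss–gain rules | | ✓ | between $1/2$ and $3/2$ |
| solo elimination ($\tau=0$) | ✓ | ✓ | $0$ |
| solo commitment ($\tau=1$) | ✓ | ✓ | $2$ |
| other cutoff rules | | | $2\tau$ |

*Table 1: The rules in our classification. All satisfy Monotonicity, Mixing, and Team Consistency. The last column refers to the extension of the Shapley value.*

## 2 Preliminaries

A *game* $(N,v)$ consists of a finite set $N$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *monotone* if $v$ is non-decreasing and *convex* if $v$ is supermodular. The *unanimity game* $u_T$ equals $1$ on supersets of $T$ and $0$ elsewhere. The *dividends* are the coefficients in $v=\sum_{T\ne\emptyset}\Delta_v(T)u_T$. The *multilinear extension* [14] is
$$\bar v(\mathbf x)=\sum_{T\neq\emptyset}\Delta_v(T)\prod_{i\in T}x_i .$$
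It is the expected worth when each player $i$ participates independently with probability $x_i$.

A *consistent semivalue* is a player value satisfying Linearity, Symmetry, Dummy Player, Monotonicity, and Null Player Out [9]. By the theorem of Dubey, Neyman and Weber [4], these are exactly the values
$$\psi^\xi_i(N,v)=\int\partial_i\bar v(y,\dots,y)\,d\xi(y)=\sum_{T\ni i}\Delta_v(T)\int y^{|T|-1}\,d\xi(y),$$
where $\xi$ is a uniquely determined Borel probability measure on $[0,1]$. The Shapley value corresponds to Lebesgue measure $\lambda$, and the Banzhaf value to $\delta_{1/2}$. We call $\psi^\xi$ *absolutely continuous* if $\xi$ has a density. "Almost every" (a.e.) always refers to Lebesgue measure.

### 2.1 Group Values

A *group semivalue* [9] assigns to every non-empty $S\subseteq N$ the number
$$\varphi_S(N,v)=\sum_{T:\,T\cap S\ne\emptyset}p^{|S\cap T|}_{|T|}\Delta_v(T),$$
where the weights are non-negative, do not depend on $N$, and satisfy $p^1_1=1$. It *extends* $\psi$ if $\varphi_{\{i\}}=\psi_i$. The Union Shapley value $US$, the Merge Shapley value, and the sum of Shapley values have weights $p^q_t=1/t$, $1/(t-q+1)$, and $q/t$, respectively.

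It will be convenient to use the polynomial
$$F_{v,S}(x,y)=\sum_{T\neq\emptyset}\Delta_v(T)\,x^{|T\cap S|}y^{|T\setminus S|}.$$
This is the expected worth when members of $S$ participate with probability $x$ and other players with probability $y$. Define a linear functional $L$ on $\mathbb R[x,y]$ by $L(x^qy^r)=p^q_{q+r}$ for $q\ge1$, and $L(y^r)=0$. Then $\varphi_S(N,v)=L(F_{v,S})$. Moreover, $\varphi$ extends $\psi^\xi$ if and only if $L(xg(y))=\int g\,d\xi$ for all polynomials $g$.

## 3 Team-Consistent Extensions

**Extension rule.** *An extension rule $E$ assigns to every consistent semivalue $\psi$ a group semivalue $E\psi$ that extends it.*

We write $L_\xi$ for the functional of $E\psi^\xi$. Setting $L_{c\xi}=cL_\xi$ for $c\ge0$ defines it for all finite positive measures.

A *team* is a monotone game $(K,w)$ with values in $\{0,1\}$ and $w(K)=1$. Replacing every player of $(N,v)$ by a copy of the team gives the compound game
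$$v[w](A)=v\big(\{i\in N: w(\{k:(i,k)\in A\})=1\}\big),\qquad A\subseteq N\times K.$$
A group value $\varphi$ then assesses sets of teams by
$$\varphi^w_S(N,v)=\varphi_{S\times K}(N\times K,v[w]).$$

**Team Consistency.** *For every consistent semivalue $\psi$ and every team $w$, there are a consistent semivalue $\psi'$ and a constant $c\ge0$ such that $(E\psi)^w=c\cdot E\psi'$.*

On singletons, the axiom says that $c\psi'$ is the assessment of single teams. On larger sets, it says that the rule recovers the assessment of several teams from that of single teams. The constant accounts for a change of unit, such as the factor $1/2$ for sequential elimination in Example 1.

The *polynomial of the team* is $h(x)=\bar w(x,\dots,x)$. It satisfies $h(0)=0$ and $h(1)=1$. Its derivative is the expected number of pivotal members, so $h'>0$ on $(0,1)$. In particular, $h$ and $h^{-1}$ preserve null sets. Different teams act independently, so
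$$F_{v[w],S\times K}(x,y)=F_{v,S}(h(x),h(y)).$$
Thus Team Consistency for $\psi^\xi$ and $w$ means that some finite positive measure $\eta$ satisfies
$$L_\xi\big(F(h(x),h(y))\big)=L_\eta(F)\qquad\text{for all }F\in\mathbb R[x,y].\tag{1}$$

By an *operator* we mean a linear map $D$ from $\mathbb R[x]$ to bounded Borel functions on $[0,1]$, with $D1=0$ and $Dx=1$. It *represents $E$ at $\xi$* if
$$L_\xi\big(f(x)g(y)\big)=\int Df(y)\,g(y)\,d\xi(y)\qquad\text{for all polynomials }f,g.\tag{2}$$
With $d_q=D(x^q)$, this says that $p^q_{q+r}=\int d_q(y)y^r\,d\xi(y)$. For such rules, the axiom becomes the chain rule
$$D(f\circ h)(y)=Dh(y)\cdot Df(h(y))\qquad\text{for all }f\in\mathbb R[x].\tag{3}$$

**Proposition 1.**

*(a) Suppose $D$ represents $E$ at all absolutely continuous measures. If Team Consistency holds for the Shapley value and a team with polynomial $h$, then (3) holds for a.e. $y$.*

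*(b) Suppose $D$ represents $E$ at all measures. If every team polynomial satisfies $Dh\ge0$ and (3) on all of $[0,1]$, then $E$ satisfies Team Consistency.*

The proofs of this and all later results are in Appendix B.

### 3.1 Six Finite Rules

Summing, merging, and sequential elimination modify the group in finitely many ways and add the resulting individual values. We now allow arbitrary modifications of the group.

A *probe* of $S$ is a triple $(Q,j,\sigma)$, where $Q$ is a finite set of players replacing $S$, $j\in Q$, and $\sigma:2^Q\to2^S$ is any map. A coalition $R\subseteq Q$ brings in the members $\sigma(R)$. The modified game is
$$v^\sigma(T\cup R)=v(T\cup\sigma(R))-v(\sigma(\emptyset)),\qquad T\subseteq N\setminus S,\ R\subseteq Q.$$

**Finite rule.** *An extension rule is finite if for every $S$ there are finitely many probes $(Q_m,j_m,\sigma_m)$ and real numbers $c_m$ such that*
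$$(E\psi)_S(N,v)=\sum_m c_m\,\psi_{j_m}\big((N\setminus S)\cup Q_m,\ v^{\sigma_m}\big)$$
*for all $N\supseteq S$, all $v$, and all consistent semivalues $\psi$.*

Probes include merging $S$ into one player $[S]$, which gives a game $v_{[S]}$. They also include *removing* or *committing* a set $A\subsetneq S$. These two operations give the following games on $N\setminus A$:
$$v^{-A}(T)=v(T),\qquad v^{+A}(T)=v(T\cup A)-v(A).$$

Order $S$ arbitrarily, and let $P_i$ be the set of members preceding $i$. Table 2 defines six finite rules. Appendix A computes their operators and shows that the order is irrelevant.

| Rule | $(E\psi)_S(N,v)$ | $Df(y)$ | $d_2(y)$ |
|---|---|---|:-:|
| solo elimination | $\sum_{i\in S}\psi_i(v^{-(S\setminus\{i\})})$ | $f'(0)$ | $0$ |
| sequential elimination | $\sum_{i\in S}\psi_i(v^{-P_i})$ | $\frac{f(y)-f(0)}{y}$ | $y$ |
| sum | $\sum_{i\in S}\psi_i(v)$ | $f'(y)$ | $2y$ |
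| merge | $\psi_{[S]}(v_{[S]})$ | $f(1)-f(0)$ | $1$ |
| sequential commitment | $\sum_{i\in S}\psi_i(v^{+P_i})$ | $\frac{f(1)-f(y)}{1-y}$ | $1+y$ |
| solo commitment | $\sum_{i\in S}\psi_i(v^{+(S\setminus\{i\})})$ | $f'(1)$ | $2$ |

*Table 2: The six finite rules. Their operators are the divided differences at the six pairs of points, repetition allowed, from $\{0,y,1\}$.*

**Theorem 2.** *For a finite extension rule, the following are equivalent:*

1. *it satisfies Team Consistency;*
2. *it satisfies Team Consistency for the Shapley value and all teams with at most three members;*
3. *it is one of the six rules in Table 2.*

## 4 Class of Monotone Extension Rules

We now drop finiteness and use the following axioms instead.

**Monotonicity.** *For every consistent semivalue $\psi$, the group value $E\psi$ is non-negative on monotone games.*

**Mixing.** *$E(\alpha\psi+(1-\alpha)\psi')=\alpha E\psi+(1-\alpha)E\psi'$ for all consistent semivalues $\psi,\psi'$ and all $\alpha\in[0,1]$.*

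**Continuity.** *If consistent semivalues $\psi^n$ converge to $\psi$ on every game, then $E\psi^n$ converges to $E\psi$ on every game.*

Monotonicity is stronger than the Weak Monotonicity of [9], but all six finite rules satisfy it. Together with Mixing, it provides an operator.

**Proposition 3.** *If $E$ satisfies Monotonicity and Mixing, then there is a Borel family $(\mu_y)_{y\in[0,1]}$ of probability measures on $[0,1]$ such that*
$$Df(y)=\int f'(x)\,d\mu_y(x)\tag{4}$$
*represents $E$ at all absolutely continuous measures. Conversely, every such family defines, through (2) and (4), an extension rule satisfying Monotonicity and Mixing.*

We call $(\mu_y)$ a *kernel*. The sum has kernel $\mu_y=\delta_y$. Two further families are relevant.

**Loss–gain rule.** *For $\theta\in[0,1]$, and with $F=F_{v,S}$, let*
$$(E\psi^\xi)_S(N,v)=\int\frac{\theta\,[F(y,y)-F(0,y)]+(1-\theta)\,[F(1,y)-F(y,y)]}{\theta y+(1-\theta)(1-y)}\,d\xi(y).$$
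*If the denominator vanishes at an endpoint, the integrand is defined there by continuity.*

The first bracket is the expected loss from removing the group, and the second is the expected gain from committing it. The kernel has density proportional to $\theta$ on $(0,y)$ and to $1-\theta$ on $(y,1)$. At an endpoint where the denominator vanishes, it is $\delta_y$. The choices $\theta=1,\frac12,0$ give sequential elimination, merging, and sequential commitment.

**Cutoff rule.** *For $\tau\in[0,1)$, take the kernel $\mu_y=\delta_1$ for $y<\tau$ and $\mu_y=\delta_0$ for $y\ge\tau$. For $\tau=1$, take $\mu_y=\delta_1$ for all $y$.*

The choices $\tau=0,1$ give the two solo rules.

**Example 2.** For the grand coalition of the three-player majority game, $F(x,y)=3x^2-2x^3$. Its derivative vanishes at $0$ and $1$. Every cutoff extension of the Shapley value therefore assigns $0$ to this coalition, although each member receives $1/3$. In this sense cutoff rules are degenerate. ⌟

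**Proposition 4.** *The sum, all loss–gain rules, and all cutoff rules satisfy Monotonicity, Mixing, and Team Consistency.*

Our main result is a converse. It needs no regularity assumption on the rule.

**Theorem 5.** *Let $E$ satisfy Monotonicity, Mixing, and Team Consistency. Then there is a single rule, which is the sum, a loss–gain rule, or a cutoff rule, that agrees with $E$ on all absolutely continuous semivalues.*

The proof first uses large teams to show that the kernel is either carried by $\{0,1\}$ for a.e. $y$, or carried by $(0,1)$ for a.e. $y$. The first case gives the cutoff rules. In the second, ergodicity extends the chain rule from powers with integer exponents to powers with real exponents. The resulting differential equation leaves only the sum and the loss–gain rules.

Continuity extends the conclusion to the remaining semivalues, including the Banzhaf value.

**Theorem 6.** *An extension rule satisfies Monotonicity, Mixing, Continuity, and Team Consistency if and only if it is the sum, a loss–gain rule, or one of the two solo rules.*

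### 4.1 Extensions of the Shapley value

The three group values compared in [9] can now be singled out by simple conditions.

**Corollary 7.** *Let $\varphi$ be the extension of the Shapley value by a rule satisfying Monotonicity, Mixing, and Team Consistency.*

*(a) $\varphi_N(N,v)=v(N)$ holds in all games if and only if $\varphi$ is the sum of Shapley values or the Merge Shapley value.*

*(b) Suppose $\varphi$ gives a non-zero value to the grand coalition of the three-player majority game. Then $\varphi_S\ge US_S$ for every group in every convex game. Moreover, $\varphi=US$ if and only if $\varphi_{\{1,2\}}(\{1,2\},u_{\{1,2\}})=1/2$.*

## 5 Conclusions

Team Consistency reduces the finite extension rules to six. Under Monotonicity and Mixing, it places sequential elimination and merging in one family, and makes the Union Shapley value the smallest non-degenerate extension of the Shapley value on convex games.

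Some questions remain. Without Continuity, we have not classified the rules on semivalues that are not absolutely continuous. The proof of Theorem 5 uses arbitrarily large teams, and we do not know whether bounded teams suffice, as they do in Theorem 2. It is also open whether Monotonicity can be omitted from Theorem 6.

## A Alternative Forms of the Six Rules

The formulas in Table 2 are linear in $v$, so it suffices to evaluate them on $u_T$. Let $q=|T\cap S|$ and $r=|T\setminus S|$. All six vanish if $q=0$, so assume $q\ge1$. Members of $S\setminus T$ are null players, and a member of a unanimity coalition of size $t$ receives $\int y^{t-1}d\xi$. Each formula therefore equals $\int d_q(y)y^r\,d\xi$, with $d_q$ as follows.

- **Solo elimination.** Removing a member of $T$ gives the zero game. So $d_1=1$, and $d_q=0$ for $q\ge2$.
- **Sequential elimination.** Only the first member of $T\cap S$ contributes, so $d_q=y^{q-1}$.
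- **Sum.** There are $q$ equal terms, so $d_q=qy^{q-1}$.
- **Merge.** The unanimity coalition shrinks to $r+1$ players, so $d_q=1$.
- **Sequential commitment.** The $j$-th member of $T\cap S$ is assessed in a unanimity coalition of size $q+r-j+1$. So $d_q=y^{q-1}+\dots+y+1$.
- **Solo commitment.** Each member of $T\cap S$ is assessed in a unanimity coalition of size $r+1$, so $d_q=q$.

These are the values at $f=x^q$ of the operators in Table 2. They are non-negative, do not depend on the order, and satisfy $d_1=1$. Hence all six formulas define extension rules.

## B Omitted Proofs

### Proof of Proposition 1

Write $h_*$ for the push-forward of measures.

(a) Take $\eta$ from (1) with $\xi=\lambda$. For $F=xg(y)$ we get $\int g\,d\eta=\int Dh\cdot(g\circ h)\,d\lambda$. Hence $\eta=h_*(Dh\cdot\lambda)$, which is absolutely continuous. We may therefore apply (2) to both sides of (1). For $F=f(x)g(y)$, this gives
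$$\int_0^1\big[D(f\circ h)(y)-Dh(y)\,Df(h(y))\big]\,g(h(y))\,dy=0.$$
Since $h$ is injective on $[0,1]$, polynomials in $h$ are dense in $C[0,1]$. So the bracket vanishes a.e. It suffices to consider the countably many monomials $f$, so one null set works for all $f$.

(b) Put $\eta=h_*(Dh\cdot\xi)$. By (2) and (3), equation (1) holds for all products $f(x)g(y)$, and hence for all $F$. ∎

### Proof of Theorem 2

The implication $1\Rightarrow2$ is trivial. The implication $3\Rightarrow1$ is a special case of Proposition 4, which is proved independently below. We prove $2\Rightarrow3$.

*Step 1: the rule has a polynomial operator.* Let $|S|=q$, $|N\setminus S|=r$, and $v=u_N$. For a probe $(Q,j,\sigma)$, let $G$ be the multilinear polynomial on $[0,1]^Q$ that interpolates the indicator of $\sigma(R)=S$. Up to an additive constant, the multilinear extension of $v^\sigma$ is $G\cdot\prod_{i\in N\setminus S}x_i$. Therefore
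$$\psi_j^\xi(v^\sigma)=\int\partial_jG(y,\dots,y)\,y^r\,d\xi .$$
Combining the probes gives $p^q_{q+r}=\int d_q(y)y^r\,d\xi$ for a polynomial $d_q$ that does not depend on $r$ or $\xi$. Since $E\psi$ extends $\psi$, we have $d_1=1$.

Thus $D(x^q)=d_q$ represents $E$ at all measures. By Proposition 1, equation (3) is a polynomial identity for
$$h\in\{x^2,\quad 2x-x^2,\quad x^3,\quad 2x^2-x^3\}.$$
These teams need, respectively, both of two members, either of two members, all three members, and a chair together with either of two others. Write $d=d_2$.

*Step 2: $d$ determines the rule.* Let $k\ge2$ and $f=x^k$. With $h=x^2$, equation (3) gives $d_{2k}(y)=d(y)d_k(y^2)$. With $h=2x-x^2$, it gives
$$\sum_{j=0}^k\binom kj2^{k-j}(-1)^jd_{k+j}(y)=(2-d(y))\,d_k(2y-y^2).\tag{5}$$
The coefficient of $d_{2k-1}$ is non-zero. So $d_2,\dots,d_{2k-2}$ determine first $d_{2k}$ and then $d_{2k-1}$.

*Step 3: $d$ has degree at most one.* Since $d_4(y)=d(y)d(y^2)$, equation (5) for $k=2$ becomes
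$$4d_3(y)=d(y)\big[4+d(y^2)+d(2y-y^2)\big]-2d(2y-y^2).\tag{6}$$
Writing $x^6$ as a composition in two ways gives
$$d_6(y)=d(y)\,d_3(y^2)=d_3(y)\,d(y^3).\tag{7}$$
Suppose $n=\deg d\ge2$. By (7), either $d_3=0$ or $\deg d_3=2n$. The bracket in (6) thus has degree at most $n$.

However, if $n$ is even, the bracket has degree $2n$. If $n$ is odd, its terms of degree $2n$ cancel, and its coefficient of $y^{2n-1}$ is $2n$ times the leading coefficient of $d$. In both cases its degree exceeds $n$, a contradiction.

*Step 4: $d(0),d(1)\in\{0,1,2\}$.* Fix $y\in\{0,1\}$, a fixed point of every $h$. Put $e_q=d_q(y)$ and $z=e_2$. The identities above give
$$e_3=\frac{z(z+1)}2,\qquad e_4=z^2,\qquad e_6=ze_3.$$
Equation (5) for $k=3$ reads $8e_3-12e_4+6e_5-e_6=(2-z)e_3$, so $e_5=2z^2-e_3$. Finally, (3) with $f=x^2$ and $h=2x^2-x^3$ reads
$$4e_4-4e_5+e_6=(2z-e_3)z.$$
Substitution gives $(4+2z)e_3=6z^2$, that is, $z(z-1)(z-2)=0$.

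*Step 5: $d(0)\le d(1)$.* Write $d(y)=a+by$. By (6),
$$d_3(y)=\tfrac12a(a+1)+aby+\tfrac12b(b+1)y^2.$$
Comparing the coefficients of $y^4$ in (7) gives $ab(1-b)=0$. If $b<0$, then $a=0$ and $d(1)<0$, contrary to Step 4.

Exactly six polynomials satisfy Steps 3–5, and they form the last column of Table 2. The rules in that table satisfy (3), so Step 2 shows that $E$ is one of them. ∎

### Proof of Proposition 3

We use the two-dimensional Hausdorff moment theorem [7]. It states that a linear functional on $\mathbb R[x,y]$ that is non-negative on all products $x^a(1-x)^by^c(1-y)^e$, with integers $a,b,c,e\ge0$, is integration against a unique finite positive measure on $[0,1]^2$.

Fix $\xi$. Since $L_\xi$ vanishes on polynomials in $y$ alone, there is a unique linear functional $\Lambda$ with $L_\xi(F)=\Lambda(\partial_xF)$. Take disjoint sets $S,R$ with $|S|=a+b+1$ and $|R|=c+e$, and take $C\subseteq R$ with $|C|=c$. On $S\cup R$ define
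$$v(T)=\mathbf 1\big[\,|T\cap S|\ge a+1\text{ and }T\cap R=C\,\big]+|T\cap R|.$$
This game is monotone. Adding a member of $S$ lowers neither term, and adding a member of $R$ raises the second term by $1$ while lowering the first by at most $1$. Moreover,
$$\partial_xF_{v,S}=\frac{(a+b+1)!}{a!\,b!}\,x^a(1-x)^by^c(1-y)^e.$$
By Monotonicity, there is thus a unique positive measure $M_\xi$ with $L_\xi(F)=\int\partial_xF\,dM_\xi$. Taking $F=xg(y)$ shows that its $y$-marginal is $\xi$.

By Mixing and uniqueness, $\xi\mapsto M_\xi$ is additive and positively homogeneous. For a Borel set $B$ we have $M_\lambda=M_{\mathbf 1_B\lambda}+M_{\mathbf 1_{B^c}\lambda}$. The summands are carried by $[0,1]\times B$ and by its complement, so $M_{\mathbf 1_B\lambda}=\mathbf 1_B(y)M_\lambda$. Hence $M_{\rho\lambda}=\rho(y)M_\lambda$ for all simple functions $\rho\ge0$.

For integrable $\rho\ge0$, take simple functions $0\le\rho_n\uparrow\rho$. The measure $M_{\rho\lambda}-M_{\rho_n\lambda}$ is positive and has mass $\int(\rho-\rho_n)\,d\lambda\to0$, so the same formula holds. Disintegrating $M_\lambda$ as $d\mu_y(x)\,dy$ gives (4).

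Conversely, a kernel defines
$$(E\psi^\xi)_S(N,v)=\iint\partial_xF_{v,S}(x,y)\,d\mu_y(x)\,d\xi(y).$$
This has non-negative weights, extends $\psi^\xi$, and is linear in $\xi$. It is non-negative on monotone games, because there $\partial_xF_{v,S}\ge0$ on $[0,1]^2$. ∎

### Proof of Proposition 4

All these rules have kernels, so they satisfy Monotonicity, Mixing, and $Dh\ge0$. By Proposition 1, it remains to check (3). For the sum, this is the usual chain rule.

For a loss–gain rule, put
$$Af(y)=\theta\,(f(y)-f(0))+(1-\theta)\,(f(1)-f(y)),$$
so that $Df=Af/Ax$. Since $h$ fixes $0$ and $1$, we have $A(f\circ h)=(Af)\circ h$, and in particular $Ah=(Ax)\circ h$. This gives (3) on $(0,1)$, and on $[0,1]$ by continuity.

For a cutoff rule, note that
$$h'(1)=\sum_{k\in K}\big(1-w(K\setminus\{k\})\big),\qquad h'(0)=\sum_{k\in K}w(\{k\}).$$
Suppose $\mu_y=\delta_1$. If $h'(1)=0$, both sides of (3) vanish. Otherwise some member has a veto, so $h(y)\le y$ and $\mu_{h(y)}=\delta_1$. Both sides then equal $f'(1)h'(1)$.

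Suppose $\mu_y=\delta_0$. If $h'(0)=0$, both sides vanish. Otherwise some member wins alone, so $h(y)\ge y$ and $\mu_{h(y)}=\delta_0$. Both sides then equal $f'(0)h'(0)$. ∎

### Proof of Theorem 5

For an increasing differentiable map $g$ and a measure $m$, define $g\star m$ by
$$\int\phi\,d(g\star m)=\int\phi(g(x))\,g'(x)\,dm(x).$$
This operation respects composition. An increasing diffeomorphism $g$ of $(0,1)$ sends a density $\rho$ to $\rho\circ g^{-1}$, and sends $\delta_y$ to $g'(y)\delta_{g(y)}$.

Write $m\sim m'$ if $m$ is a positive multiple of $m'$. For real $r>0$, let
$$a_r(x)=x^r,\qquad b_r(x)=1-(1-x)^r.$$
For integer $r$ these are team polynomials. We need two lemmas.

**Lemma 8.** *Let $C\subseteq(0,1)$ be a Borel set. Suppose that for every team polynomial $h$ with $h'(1)>0$, we have $h(y)\in C$ for a.e. $y\in C$. Then, up to a null set, $C=(0,\tau)$ for some $\tau\in[0,1]$.*

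*Proof.* Assume $\lambda(C)>0$, and let $z\in(0,1)$ be a density point of $C$. Put $n_k=\lceil z^{-k}\rceil$ and
$$h_k(x)=x\big(1-(1-x^k)^{n_k}\big).$$
The corresponding team needs a chair and all members of at least one of $n_k$ disjoint committees of size $k$. The chair has a veto, so $h_k'(1)>0$.

Since $z^k\to0$ and $n_kz^k\to1$, the entire functions $H_k(u)=h_k(ze^{u/k})$ converge locally uniformly on $\mathbb C$ to
$$H(u)=z\big(1-\exp(-e^u)\big).$$
Their derivatives therefore converge locally uniformly too.

Fix a compact interval $J\subset\mathbb R$. As $z$ is a density point, the measure of $\{u\in J:ze^{u/k}\notin C\}$ tends to zero. By hypothesis, so does the measure of $\{u\in J:H_k(u)\notin C\}$. The derivatives $H_k'$ are uniformly bounded on $J$, so $\lambda(H_k(J)\setminus C)\to0$. The intervals $H_k(J)$ converge to $H(J)$, and thus $H(J)\setminus C$ is null.

Since $H(\mathbb R)=(0,z)$, the set $C$ contains almost all of $(0,z)$. Take $\tau$ to be the supremum of its density points. ∎

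**Lemma 9.** *Let $(m_y)_{y\in(0,1)}$ be non-zero positive Radon measures on $(0,1)$. Suppose $g\star m_y\sim m_{g(y)}$ for all $y$ and all $g\in\{a_r,b_r:r>0\}$. Then either $m_y\sim\delta_y$ for all $y$, or there is $\theta\in[0,1]$ such that*
$$m_y\sim\big(\theta\mathbf 1_{(0,y)}+(1-\theta)\mathbf 1_{(y,1)}\big)\lambda\qquad\text{for all }y.$$

*Proof.* The maps $a_r$ act transitively on $(0,1)$ and preserve both forms, including the value of $\theta$. It therefore suffices to identify one $m_y$. We may also assume that no $m_y$ is carried by $\{y\}$.

Fix $y$. The maps
$$g_r=b_{s(r)}\circ a_r,\qquad s(r)=\frac{\log(1-y)}{\log(1-y^r)},$$
fix $y$, and $g_1$ is the identity. Their derivative with respect to $r$ at $r=1$ is
$$X_y(x)=x\log x-\ell(y)(1-x)\log(1-x),\qquad\text{where }\ \ell(y)=\frac{y\log y}{(1-y)\log(1-y)}.$$
We have $\ell(x)=k(1-x)/k(x)$ with $k(x)=\sum_{n\ge0}x^n/(n+1)$. Hence $\ell>0$ and $\ell'<0$ on $(0,1)$. Since $X_y(x)=(\ell(x)-\ell(y))(1-x)\log(1-x)$, the only zero of $X_y$ in $(0,1)$ is $y$, and it is simple.

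By hypothesis, $g_r\star m_y=c(r)m_y$ for some $c(r)>0$. For $\phi\in C_c^\infty(0,1)$, the integral $\int\phi(g_r)g_r'\,dm_y$ is differentiable in $r$. Choosing $\phi$ with non-zero integral shows that $c$ is differentiable. With $\kappa(y)=c'(1)$, we obtain
$$\int(X_y\phi)'\,dm_y=\kappa(y)\int\phi\,dm_y\qquad\text{for all }\phi\in C_c^\infty(0,1).\tag{8}$$
In the sense of distributions, this is $-X_ym_y'=\kappa(y)m_y$. On each of $(0,y)$ and $(y,1)$ it is a regular linear differential equation. So on each interval $m_y$ has a smooth density $\rho_y$, which is either identically zero or everywhere positive with
$$\rho_y'/\rho_y=-\kappa(y)/X_y.$$

We claim that $\kappa(y)=0$. By assumption, $\rho_y>0$ on at least one of the two intervals. Since $a_2\star m_y\sim m_{y^2}$, the function $\rho_{y^2}(x^2)$ is a positive multiple of $\rho_y(x)$ there. Taking logarithmic derivatives gives
$$2x\,\kappa(y^2)\,X_y(x)=\kappa(y)\,X_{y^2}(x^2).$$
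This is a linear relation, with polynomial coefficients, among $\log x$, $\log(1-x)$, and $\log(1+x)$. The last function occurs only on the right, with coefficient $-\kappa(y)\ell(y^2)(1-x^2)$. Analytic continuation around $-1$ changes $\log(1+x)$ by $2\pi i$ and leaves the other two logarithms unchanged. That coefficient must therefore vanish, which proves the claim.

Consequently, $m_y=\big(\alpha\mathbf 1_{(0,y)}+\beta\mathbf 1_{(y,1)}\big)\lambda+\gamma\delta_y$ for some $\alpha,\beta,\gamma\ge0$. Since $X_y(y)=0$, equation (8) reduces to $\gamma X_y'(y)\phi(y)=0$. The zero is simple, so $\gamma=0$. Put $\theta=\alpha/(\alpha+\beta)$. ∎

We now prove the theorem. Take a kernel from Proposition 3. It suffices to identify $\mu_y$ for a.e. $y$. Measures on $[0,1]$ are determined by their moments, so Proposition 1 gives, for every team polynomial $h$,
$$h\star\mu_y=\Big(\int h'\,d\mu_y\Big)\,\mu_{h(y)}\qquad\text{for a.e. }y.\tag{9}$$

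Let $I=\{y\in(0,1):\mu_y((0,1))>0\}$. Since $h'>0$ on $(0,1)$, equation (9) shows that every team polynomial maps almost all of $I$ into $I$. By Lemma 8, $I=(0,t)$ up to a null set. Taking $h=b_2$ gives $2t-t^2\le t$, so $t\in\{0,1\}$.

**Case 1: $I$ is null.** Almost every $\mu_y$ is carried by $\{0,1\}$. By (9), the set $C=\{y\in(0,1):\mu_y(\{1\})>0\}$ satisfies the hypothesis of Lemma 8. Thus $C=(0,\tau)$ up to a null set, and $\mu_y=\delta_0$ for a.e. $y>\tau$.

The team polynomial $h(x)=x(1-(1-x)^n)$ has $h'(0)=0$ and $h'(1)>0$. So (9) gives $\mu_{h(y)}=\delta_1$ for a.e. $y<\tau$. Equivalently, $\mu_z=\delta_1$ for a.e. $z<h(\tau)$. As $n\to\infty$ we have $h(\tau)\to\tau$, and the kernel is a.e. that of a cutoff rule.

**Case 2: $I$ has full measure.** The factor in (9) is now positive a.e. The measure $a_2\star\mu_y$ has no atom at $0$, and $b_2\star\mu_y$ has no atom at $1$. Hence almost every $\mu_y$ is carried by $(0,1)$.

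To apply Lemma 9, we must pass to real exponents and remove the exceptional null sets. For $t\in\mathbb R$, define
$$y(t)=a_{e^t}(1/2),\qquad \nu_t=a_{e^{-t}}\star\mu_{y(t)}.$$
For a.e. $t$, this is a non-zero Radon measure on $(0,1)$. Equation (9) for $a_2$ and $a_3$ gives
$$\nu_{t+\log2}\sim\nu_t\sim\nu_{t+\log3}\qquad\text{for a.e. }t.$$

Normalize $\nu_t$ to have mass one on the first of the intervals $[1/n,1-1/n]$, $n\ge3$, that has positive mass. The normalized mass of any compact rational subinterval of $(0,1)$ is then a measurable function of $t$ with a.e. periods $\log2$ and $\log3$. Their ratio is irrational, so this function is a.e. constant, by ergodicity of irrational rotations. These countably many intervals determine a Radon measure. Hence there is $\nu\neq0$ with $\nu_t\sim\nu$ for a.e. $t$.

For $y=a_r(1/2)$, put $m_y=a_r\star\nu$. This family has three properties:

- $m_y\sim\mu_y$ for a.e. $y$;
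- $a_r\star m_y=m_{a_r(y)}$ for all $r$ and $y$;
- $y\mapsto\int\phi\,dm_y$ is continuous for every $\phi\in C_c(0,1)$.

The same construction with $b_r$ in place of $a_r$ gives a family $\tilde m_y$ with the analogous properties. For $\phi_1,\phi_2\in C_c(0,1)$, the identity
$$\int\phi_1\,dm_y\int\phi_2\,d\tilde m_y=\int\phi_2\,dm_y\int\phi_1\,d\tilde m_y$$
holds for a.e. $y$, and by continuity for all $y$. Both measures are non-zero, so $m_y\sim\tilde m_y$ for all $y$.

Thus $(m_y)$ satisfies the hypothesis of Lemma 9. Since $\mu_y$ is a probability measure proportional to $m_y$ for a.e. $y$, the kernel is a.e. that of the sum or of a loss–gain rule. ∎

### Proof of Theorem 6

Convergence of semivalues on every game means convergence of all moments, which is weak convergence of the measures. The sum, the loss–gain rules, and the solo rules have continuous functions $Df$, so they satisfy Continuity. They satisfy the other axioms by Proposition 4.

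Conversely, let $E$ satisfy the four axioms and apply Theorem 5. A cutoff $\tau\in(0,1)$ is impossible. Indeed, the uniform measures on $[\tau-1/n,\tau]$ and on $[\tau,\tau+1/n]$ both converge to $\delta_\tau$, while their extensions have $p^2_2=2$ and $p^2_2=0$, respectively.

So $E$ agrees with one of the listed rules on absolutely continuous measures. These measures are weakly dense, and Continuity gives agreement everywhere. ∎

### Proof of Corollary 7

By Theorem 5, $\varphi$ comes from the sum, a loss–gain rule, or a cutoff rule. For $0<y<1$, the loss–gain kernel is a mixture of the uniform measures on $(0,y)$ and $(y,1)$. The second has weight
$$\omega_\theta(y)=\frac{(1-\theta)(1-y)}{\theta y+(1-\theta)(1-y)}.$$
The corresponding extension of the Shapley value has $p^2_2=\int_0^1(y+\omega_\theta(y))\,dy$. This is strictly decreasing in $\theta$, and equals $3/2$, $1$, and $1/2$ at $\theta=0$, $1/2$, and $1$.

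(a) The condition is equivalent to $p^q_q=1$ for all $q$. It holds for the sum and for merging, and fails for the other loss–gain rules. A cutoff rule has $p^2_2=2\tau$ and $p^3_3=3\tau$, which cannot both equal $1$.

(b) Example 2 excludes the cutoff rules. In a convex game, $\partial_i\partial_j\bar v\ge0$ on the unit cube, so $\partial_xF_{v,S}$ is non-decreasing in $x$. Its value at $x=y$ and its average over $(y,1)$ are therefore at least its average over $(0,y)$. For each remaining kernel, we get
$$\int\partial_xF_{v,S}(x,y)\,d\mu_y(x)\ \ge\ \frac{F_{v,S}(y,y)-F_{v,S}(0,y)}{y}.$$
Integrating over $y$ gives $\varphi_S\ge US_S$.

Finally, $\varphi_{\{1,2\}}(\{1,2\},u_{\{1,2\}})=p^2_2$. This equals $1$ for the sum, and it equals $1/2$ for a loss–gain rule exactly when $\theta=1$. ∎
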